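\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Friendly rivals in symmetric games: existence, evolutionary robustness, and memory length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unbeatable strategy protects a player from earning less than any co-player, but a group of unbeatable players may all earn very little.
Finite-memory unbeatable strategies which also achieve the maximal total payoff among themselves, in the limit of rare implementation errors, are called friendly rivals.
They have been constructed for the prisoner's dilemma and the linear public goods game.
Here we give a necessary and sufficient condition for their existence in an arbitrary finite totally symmetric game, repeated without discounting, when players may distinguish co-players by their seats.
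Every unexploitable game satisfies this condition.
We then prove that friendly rivals are evolutionarily robust for any number of players: in the pairwise comparison process of a well-mixed population, no finite-memory mutant fixes with probability above the neutral one.
Finally, we show that the least memory length of a friendly rival in the $N$-player public goods game is $N/2+O(\sqrt{N})$.
The upper bound is attained by a deterministic strategy which does not use seats, so the previously published lower bound $N$ is false for large $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
A player in a repeated symmetric game can sometimes guarantee that nobody earns more than she does.
Strategies with this property are called unbeatable strategies or rivals \cite{DOS2012,HCN2018}.
In two-player games, examples are found among imitation strategies \cite{DOS2012,DOS2014} and zero-determinant (ZD) strategies \cite{PreDys2012}.
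For more players, Ueda introduced unexploitable games, and proved that they admit unbeatable imitation and, apart from trivial cases, unbeatable ZD strategies \cite{Ued2023}.
However, unbeatability concerns only differences of payoffs.
In the public goods game with at least three players, a group using either of the two strategies of Ref.~\cite{Ued2023} falls from full cooperation to full defection after one mistake.
It is therefore natural to ask in which games this loss can be avoided.

A strategy which is unbeatable, and also efficient against itself under rare errors, is called a friendly rival.
Such strategies were found in the prisoner's dilemma \cite{YBC2017,MurBae2020} and in the three-player public goods game \cite{MurBae2018}.
Murase and Baek then constructed one with memory length $2N-1$ in the $N$-player public goods game \cite{MurBae2021}.
Their construction equalizes the numbers of defections of the players, and thus depends on the linearity of payoffs.
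To our knowledge, no existence condition has been given for general symmetric games.

Two further questions arise from these studies.
First, a friendly rival in a two-player game is evolutionarily robust in the sense of Ref.~\cite{StePlo2013}, whatever the population size and the selection strength \cite{MurBae2020}.
For three or more players this was left open, and a hypothetical mutant which was expected to violate it was described \cite{MurBae2021}.
Second, the memory length required in the public goods game has not been determined.
It has been stated that at least $N$ rounds are necessary \cite{MurBae2018,MurBae2021}, which would place the answer between $N$ and $2N-1$.

In this paper we address all three problems.
We characterize the finite totally symmetric games which have a friendly rival, allowing strategies to refer to the seats of players (Theorem \ref{thm:existence}).
These include all unexploitable games, even when efficiency requires taking turns.
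We next prove evolutionary robustness against finite-memory mutants for every number of players (Theorem \ref{thm:robust}).
We finally show that the least memory length in the public goods game is $N/2+O(\sqrt{N})$ (Theorem \ref{thm:memory}), and locate the gap in the earlier argument for the bound $N$.

Section \ref{sec:setup} describes the model, and Section \ref{sec:preliminaries} collects definitions and basic tools.
The results for general games are proved in Section \ref{sec:results}.
Section \ref{sec:example} treats the public goods game, and Section \ref{sec:conclusion} discusses the limits of the results.

\section{Setup}
\label{sec:setup}
Let $\mathcal{N}=\{1,\cdots,N\}$ with $N\geq 2$ be the set of players; we also call the label of a player her seat.
All players have the same finite action set $A$, with $|A|\geq 2$.
The payoff of player $j$ at an action profile $\bm{a}=(a_j,a_{-j})\in\mathcal{A}:=A^N$ is $s_j(\bm{a})$.
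Throughout, the stage game is \emph{totally symmetric}:
\begin{align}
 s_{\pi(j)}(\bm{a}) &= s_j\left(a_{\pi(1)},\cdots,a_{\pi(N)}\right)
\end{align}
for all $j$, all $\bm{a}$, and all permutations $\pi$ of $\mathcal{N}$.
We set
\begin{align}
 w^* &:= \max_{\bm{a}\in\mathcal{A}} \frac{1}{N}\sum_{j} s_j(\bm{a}),
\end{align}
and call the maximizers \emph{efficient profiles}.
The set of actions which occur in at least one efficient profile is denoted by $E$.

The game is played in rounds $t=1,2,\cdots$ without discounting, and the realized profile $\bm{a}^{(t)}$ is observed by everyone.
A \emph{window} $h\in\mathcal{A}^m$ lists the last $m$ profiles, and $h\circ\bm{a}$ is the next window when $\bm{a}$ is played.
A \emph{memory-$m$ strategy} $T_j$ assigns a distribution $T_j(\cdot|h)$ on $A$ to each window.
Play starts from an initial window, and players randomize independently.
A profile of strategies is \emph{anonymous} if all players use the same function of their own sequence of $m$ actions and of the unordered collection of the co-players' sequences.

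Under error rate $\epsilon>0$, each intended action is independently replaced, with probability $\epsilon$, by a uniformly chosen different action.
If all players have finite memory, the windows form an irreducible Markov chain.
Its stationary distribution $P_\epsilon$ is rational in $\epsilon$, and hence converges as $\epsilon\to 0$.
We write $\mathcal{S}_j$ for the limit of the stationary expected payoff of player $j$.
Constants in estimates such as $O(\epsilon)$ may depend on the game and the strategies.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Unbeatable strategies}
\begin{definition}
\label{def:unbeatable}
A memory-$m$ strategy of player $j$ is \emph{unbeatable} if, in the absence of errors,
\begin{align}
 \liminf_{T\to\infty}\frac{1}{T}\sum_{t=1}^T \mathbb{E}\left[s_j(\bm{a}^{(t)})-s_k(\bm{a}^{(t)})\right] &\geq 0
\end{align}
for every $k\neq j$, every initial window, and all strategies of the other players, with or without finite memory.
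\end{definition}
This is the defensibility of Refs.~\cite{MurBae2018,MurBae2021}.

\begin{lemma}
\label{lem:potential}
Let $T_j$ be an unbeatable memory-$m$ strategy and let $k\neq j$.
There is a function $\phi$ on windows such that
\begin{align}
 \sum_{a_j}T_j(a_j|h)\left[s_k(\bm{a})-s_j(\bm{a})+\phi(h\circ\bm{a})\right] &\leq \phi(h)
 \label{eq:potential}
\end{align}
for all $h$ and $a_{-j}$.
Moreover, $\mathcal{S}_j\geq\mathcal{S}_k$ whenever the other players use finite-memory strategies.
\end{lemma}

\begin{proof}
Consider the finite Markov decision process with state $h$, control $a_{-j}$ and reward $s_k-s_j$.
In any finite Markov decision process, the optimal mean reward $g(h)$ is attained by a deterministic stationary policy, and there is a function $\phi$ such that, for every control, the expected reward plus the expected next value of $\phi$ is at most $g(h)+\phi(h)$ \cite[Ch.~9]{Put1994}.
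Unbeatability gives $g\leq 0$, which proves \eqref{eq:potential}.
With errors, \eqref{eq:potential} holds up to $O(\epsilon)$.
The terms with $\phi$ cancel in the stationary average, so $\mathcal{S}_k-\mathcal{S}_j\leq 0$.
\end{proof}

We call a distribution $p$ on $A$ \emph{safe} if
\begin{align}
 \sum_{a_j}p(a_j)\left[s_j(\bm{a})-s_k(\bm{a})\right] &\geq 0 \quad (\forall a_{-j}).
 \label{eq:safe}
\end{align}
By total symmetry, this holds for all pairs $j\neq k$ as soon as it holds for one.
A game is \emph{unexploitable} \cite{Ued2023} if every nonempty $A'\subseteq A$ contains an action whose user earns at least as much as every co-player whenever all players choose from $A'$.
Taking $A'=A$, we see that an unexploitable game has a safe pure action.

\subsection{Friendly rivals}
\begin{definition}
\label{def:FR}
A \emph{friendly rival} with memory length $m$ is a profile $(T_1,\cdots,T_N)$ of unbeatable memory-$m$ strategies which is \emph{efficient}, that is, $\frac{1}{N}\sum_j\mathcal{S}_j=w^*$ when all players follow it.
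\end{definition}
By Lemma \ref{lem:potential}, each player then earns exactly $w^*$.
The friendly rivals of Ref.~\cite{MurBae2021} correspond to the anonymous case in the public goods game.
We do not impose the separate criterion of that paper concerning the exploitation of unconditional cooperators.

To prove efficiency we use Kac's formula: for a nonempty set $I$ of windows, $1/P_\epsilon(I)$ is the mean return time to $I$, starting from $P_\epsilon$ conditioned on $I$.
In particular, $P_\epsilon(I)\to 1$ if the mean return time is $1+O(\epsilon)$ from every window in $I$.

\section{Results}
\label{sec:results}

\subsection{Existence of friendly rivals}
\begin{theorem}
\label{thm:existence}
A finite totally symmetric game has a friendly rival if and only if there is a safe distribution $p$ satisfying at least one of the following conditions:
\begin{enumerate}
\item[(a)] $p(z)=0$ for some $z\in E$;
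\item[(b)] every profile in $(\operatorname{supp}p)^N$ is efficient.
\end{enumerate}
In that case there is a friendly rival with memory length at most $6N^4$, in which all players use the same rule up to a cyclic shift of seats.
It is deterministic if $p$ is a pure action.
\end{theorem}

\begin{proof}[Proof of necessity]
Suppose that a friendly rival exists and that no safe distribution satisfies (a).
Then the support of every safe distribution contains $E$.
Fix $j\neq k$, take $\phi$ from Lemma \ref{lem:potential}, and let $H_0$ be the set of windows minimizing $\phi$.

Let $h\in H_0$ and $p=T_j(\cdot|h)$, and put
\begin{align}
 v(a_{-j}) &:= \sum_{a_j}p(a_j)\left[s_k(\bm{a})-s_j(\bm{a})\right].
\end{align}
Since $\phi(h)$ is minimal, \eqref{eq:potential} gives $v\leq 0$.
Thus $p$ is safe, and $E\subseteq\operatorname{supp}p$.
Exchanging $a_j$ and $a_k$ reverses the sign of $s_k-s_j$.
Hence the average of $v$ over $a_k$ drawn from $p$ is zero, for any fixed actions of the remaining players.
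It follows that $v(a_{-j})=0$ whenever $a_k\in\operatorname{supp}p$.
Using \eqref{eq:potential} again, we find that $h\circ\bm{a}\in H_0$ whenever $a_j,a_k\in\operatorname{supp}p$, and in particular whenever $\bm{a}$ is efficient.

Repeating this step $m$ times shows that every window consisting of efficient profiles belongs to $H_0$.
Since $j$ was arbitrary, all players use safe distributions at every such window.

The limit $P_0$ of $P_\epsilon$ is stationary for the error-free chain.
By efficiency, it is supported on windows consisting of efficient profiles.
Take $h$ with $P_0(h)>0$.
By stationarity, every profile in $\prod_j\operatorname{supp}T_j(\cdot|h)$ is efficient, so each factor is contained in $E$.
Each factor also contains $E$, because $T_j(\cdot|h)$ is safe.
Therefore all factors equal $E$, and $T_1(\cdot|h)$ satisfies (b).
\end{proof}

\begin{proof}[Proof of sufficiency]
Under (b), let everyone use $p$ in every round.
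Assume (a).
Define the rotation $\rho$ of profiles by $(\rho\bm{a})_j=a_{j-1}$, with indices modulo $N$.
Let $\mathcal{O}$ be the orbit under $\rho$ of an efficient profile containing $z$.
A \emph{marker} is a sequence of $2N$ profiles of the form
\begin{align}
 \bm{y},\ \rho\bm{y},\ \cdots,\ \rho^{2N-1}\bm{y} \quad (\bm{y}\in\mathcal{O}).
\end{align}
The idea is to compensate any unexpected profile by playing all its rotations.

\emph{Step 1: the protocol.}
The players keep track of a target $\bm{x}\in\mathcal{O}$, a queue of profiles, a timer for pauses, and a counter.
There are three kinds of rounds.
\begin{enumerate}
\item During a pause, or if the protocol is stopped, everyone uses $p$.
The target, the queue and the counter do not change.
\item Otherwise, if the queue is empty, the round is \emph{regular} and $\bm{x}$ is prescribed.
If $\bm{x}$ is played, the target becomes $\rho\bm{x}$.
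\item Otherwise, the round is a \emph{repair} and the first profile of the queue is prescribed.
If it is played, it is removed, and a pause of $N$ rounds begins.
\end{enumerate}
A regular or repair round is a \emph{deviation} if the realized profile $\bm{a}$ is not the prescribed one, and is \emph{successful} otherwise.
After a deviation, $\rho\bm{a},\cdots,\rho^{N-1}\bm{a}$ are appended to the queue, the counter increases by one, and a pause of $N$ rounds begins.
The protocol stops when the counter exceeds $R:=2N^2$.

In addition, after any round $t$ which completes a marker, the protocol is \emph{reset}, even if it was stopped.
It then runs with target $\rho\bm{a}^{(t)}$, empty queue, no pause and counter zero.
At the beginning of the initial window the protocol is stopped.
All these rules commute with $\rho$.

\emph{Step 2: memory length.}
Consider a stretch of rounds following a reset, in which there is neither another reset nor a stop.
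It contains at most $R$ deviations and $R(N-1)$ successful repairs, each followed by at most $N$ rounds of pause.
The successful regular rounds form at most $R+1$ intervals, each shorter than $2N$.
The length of the stretch is thus at most
\begin{align}
 m_0 &:= RN(N+1)+2N(R+1).
\end{align}
Put $m:=m_0+2N=2N^4+6N^3+4N\leq 6N^4$.
If the last $m$ rounds contain a marker, the present state is obtained by running the protocol from the last one.
If they contain none, there was no reset in the last $m_0+1$ rounds, and the protocol is stopped.
Hence the protocol defines memory-$m$ strategies.

\emph{Step 3: unbeatability.}
Let player $j$ follow the protocol without errors from round $1$.
We claim that a reset after a round $T\geq 2N$ changes nothing except the counter.

In the marker ending at $T$, player $j$ plays $z$ in two rounds $t$ and $t+N$.
Since $p(z)=0$, both are regular or repair rounds.
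It suffices to find $\tau\in[t,T-1]$ after which the protocol is running with target $\rho\bm{a}^{(\tau)}$, empty queue and no pause, because the rest of the marker then consists of successful regular rounds.
If there is a reset after some round in $[t,T-1]$, that round will do.
Otherwise, round $t$ is a successful regular round: a repair or a deviation at $t$ would place round $t+N$ in a pause or after a stop.
We can then take $\tau=t$, and the claim follows.

Fix $k\neq j$ and write $f=s_j-s_k$.
Total symmetry gives
\begin{align}
 \sum_{i=0}^{N-1}f(\rho^i\bm{a}) &= 0 \quad (\forall\bm{a}).
 \label{eq:orbit}
\end{align}
So there is a function $\psi$ on $\mathcal{O}$ with $f(\bm{x})=\psi(\rho\bm{x})-\psi(\bm{x})$.
Define
\begin{align}
 \Phi &:= \psi(\bm{x})-\sum_{\bm{a}\text{ in the queue}}f(\bm{a}),
\end{align}
with $\Phi:=0$ before the first reset.
This quantity is bounded.
In a regular or repair round, its increment equals the realized value of $f$; for a deviation this is \eqref{eq:orbit}.
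In any other round, $\Phi$ is unchanged and the conditional expectation of $f$ is nonnegative by \eqref{eq:safe}.
By the claim, resets from round $2N$ on do not change $\Phi$.
Therefore $\sum_{t\leq T}\mathbb{E}[f(\bm{a}^{(t)})]$ is bounded below uniformly in $T$, and the strategy is unbeatable.

\emph{Step 4: efficiency.}
Let everyone follow the protocol with error rate $\epsilon$, and start just after a reset.
With probability $1-O(\epsilon)$ the next round completes another marker.
In any case, a reset or a stop occurs within $m_0+1$ rounds.
A stop needs $R+1$ errors in these rounds, and so has probability $O(\epsilon^{R+1})$.
A marker consists of $R$ individual actions, so from any window the mean time until the next reset is $O(\epsilon^{-R})$.
The mean time between resets is therefore $1+O(\epsilon)$.
By Kac's formula, the stationary probability that the last profile lies in $\mathcal{O}$ tends to one.
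\end{proof}

\begin{corollary}
\label{cor:unexploitable}
Every finite totally symmetric game with a safe pure action, and hence every unexploitable game, has a deterministic friendly rival with memory length at most $6N^4$.
\end{corollary}

\begin{proof}
Let $d$ be the safe action.
Condition (b) holds if $E=\{d\}$, and (a) holds otherwise.
\end{proof}

The corollary covers every symmetric two-action game in which a defector never earns less than a cooperator in the same group, including threshold public goods games and the volunteer's dilemma.
On the other hand, an unbeatable strategy alone is not enough.
In the rock-paper-scissors game with a common bonus for a tie, only ties are efficient and only the uniform distribution is safe.
Both (a) and (b) fail, so no finite memory length suffices.

\subsection{Evolutionary robustness of friendly rivals}
Consider a population of $M\geq N$ individuals, each of whom is a resident or a mutant.
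Each of the two types specifies a finite-memory strategy for every seat.
Groups of $N$ individuals are drawn and seated uniformly at random, and receive the payoffs $\mathcal{S}_j$.
Let $\Delta(l)$ be the expected payoff of a mutant minus that of a resident when there are $l$ mutants.
In the pairwise comparison process with selection strength $\beta\geq 0$, a single mutant takes over the population with probability \cite{TNP2006}
\begin{align}
 P_{\mathrm{fix}} &= \left[\sum_{n=0}^{M-1}\exp\left(-\beta\sum_{l=1}^{n}\Delta(l)\right)\right]^{-1}.
 \label{eq:fix}
\end{align}
This is also the process used in Ref.~\cite{MurBae2021}.

\begin{theorem}
\label{thm:robust}
If the resident type is a friendly rival of a finite totally symmetric game, then $P_{\mathrm{fix}}\leq 1/M$ for every finite-memory mutant, every $M\geq N$, and every $\beta\geq 0$.
\end{theorem}

\begin{proof}
In a group with $i$ mutants, let $x_i$, $y_i$ and $w_i$ be the expected payoffs of a mutant, a resident, and a uniformly chosen member.
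Lemma \ref{lem:potential} gives $x_i\leq w_i\leq y_i$ for $0<i<N$.
We also have $x_N=w_N$, $y_0=w_0=w^*$, and $w_i\leq w^*$ for all $i$.
If $M=N$, then $\Delta(l)=x_l-y_l\leq 0$ and the result follows.
Assume $M>N$.

In a population with $l$ mutants, fix a mutant $X$ and a resident $Y$.
Draw the co-players of $X$, and give $Y$ the same co-players, replacing $Y$ by $X$ if $Y$ was drawn.
With probability $(N-1)/(M-1)$ the two are in the same group, where $X$ earns no more than $Y$.
Otherwise they have the same $N-1$ co-players, drawn from the remaining $M-2$ individuals.
Let $J$ be the number of mutants in such a sample.
Since $x_{J+1}-y_J\leq w_{J+1}-w_J$,
\begin{align}
 \Delta(l) &\leq \frac{M-N}{M-1}\,\mathbb{E}\left[w_{J+1}-w_J\right].
\end{align}

Let $U(l)$ be the expectation of $w_i$ for a group drawn from a pool of $M-1$ individuals of whom $l$ are mutants.
Changing the type of one individual in this pool shows that
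\begin{align}
 U(l)-U(l-1) &= \frac{N}{M-1}\,\mathbb{E}\left[w_{J+1}-w_J\right],
\end{align}
with the same distribution of $J$.
Consequently, for $n\leq M-1$,
\begin{align}
 \sum_{l=1}^n\Delta(l) &\leq \frac{M-N}{N}\left[U(n)-w^*\right]\leq 0.
\end{align}
Each of the $M$ terms in \eqref{eq:fix} is thus at least one.
\end{proof}

\section{Example: the public goods game}
\label{sec:example}
Let $A=\{C,D\}$ and
\begin{align}
 s_j(\bm{a}) &= \frac{rc}{N}\sum_k\delta_{a_k,C}-c\,\delta_{a_j,C},
\end{align}
where $c>0$ and $1<r<N$.
Full cooperation is the only efficient profile, and
\begin{align}
 s_k(\bm{a})-s_j(\bm{a}) &= c\left(\delta_{a_j,C}-\delta_{a_k,C}\right).
 \label{eq:difference}
\end{align}
For this game we can determine the leading term of the least memory length.

\begin{theorem}
\label{thm:memory}
Every friendly rival of the $N$-player public goods game has memory length $m\geq N/2$.
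For all sufficiently large $N$, there is a deterministic anonymous friendly rival, independent of $r$ and $c$, with $m\leq N/2+17\sqrt{N}$.
\end{theorem}

The second statement contradicts the bound $m\geq N$ of Ref.~\cite{MurBae2018}.
That paper correctly observes that leaving full defection takes at least $N-1$ errors.
It then infers that, after any $N-1$ errors, error-free play must restore full cooperation.
This inference overlooks the possibility of other recurrent classes of error-free play.
Our strategy has many such classes, from which full cooperation is regained by single errors accumulating one at a time.
The speed of such step-by-step transitions is known from the work of Ellison \cite{Ell2000}.

\subsection{Lower bound}
\begin{proof}[Proof of the first statement of Theorem \ref{thm:memory}]
Let $h_C$ and $h_D$ be the windows of full cooperation and full defection.
Let $\mathcal{Z}$ be the set of windows in which at least two players have played only $D$.

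Suppose that $j$ and $k$ have played only $D$ in $h$.
We first show that $T_j(C|h)=0$.
Let all players except $j$ repeat their actions in $h$ with period $m$, so that $k$ never cooperates.
In each period, either $j$ cooperates, or the window at the end of the period is $h$.
Hence $j$ cooperates with probability at least $T_j(C|h)$ in any two consecutive periods.
By \eqref{eq:difference} and unbeatability, $T_j(C|h)=0$.
The same holds for $k$.

Now let everyone follow the friendly rival.
Starting in $\mathcal{Z}$ without errors, two players defect forever.
By unbeatability, nobody cooperates in any recurrent class which is reached.
So $h_D$ is reached in bounded mean time.
With errors, it follows that, from any window in $\mathcal{Z}$, the event that the first round with errors comes before the next visit to $h_D$ and contains at least $i$ errors has probability $O(\epsilon^i)$.

Starting from $h_D$, the window stays in $\mathcal{Z}$ as long as at most $N-2$ errors have occurred, since two players are then still free of errors.
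Applying the last estimate repeatedly, the probability $\theta_D$ of reaching $h_C$ before returning to $h_D$ is $O(\epsilon^{N-1})$.

Starting from $h_C$, players $1$ and $2$ both play $D$ in the next $m$ rounds with probability at least $\epsilon^{2m}$, for $\epsilon\leq 1/2$.
The window is then in $\mathcal{Z}$.
So the probability $\theta_C$ of reaching $h_D$ before returning to $h_C$ is at least a positive constant times $\epsilon^{2m}$.

Observing the chain only at these two windows gives
\begin{align}
 P_\epsilon(h_C)\,\theta_C &= P_\epsilon(h_D)\,\theta_D.
\end{align}
Efficiency implies $P_\epsilon(h_C)\to 1$, hence $\theta_C/\theta_D\to 0$.
Therefore $2m>N-1$.
\end{proof}

\subsection{Construction of the strategy}
The players will share a budget of uncompensated defections.
It is refilled only when every player holds a flag, and a player who follows the strategy can acquire a flag only through her own error.
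Reserving some behavior for the aftermath of one's own error is an idea of Ref.~\cite{YBC2017}.
The budget is written into the play itself, as states are in folk theorems with bounded memory \cite{BCS2016}.
For this we use sets with small overlaps under translation, as in optical orthogonal codes \cite{CSW1989}.

Let $N$ be large, and put $B:=\lceil\sqrt{N}\rceil$ and $Q:=B-21$.

\begin{lemma}
\label{lem:code}
For large $N$ there are sets $\Lambda_0,\cdots,\Lambda_N\subseteq\{2,\cdots,B-3\}$, each of size $19$, such that $|\Lambda_b\cap(\Lambda_{b'}+t)|\leq 3$ for all $b$, $b'$ and $t\in\mathbb{Z}$, except when $b=b'$ and $t=0$.
\end{lemma}

\begin{proof}
There are $\Theta(B^{19})$ candidates.
Discard the $O(B^{18})$ sets in which a nonzero difference occurs twice; each remaining set meets any nonzero translate of itself in at most one point.
Now choose the sets one at a time.
Each choice excludes at most $2B\binom{19}{4}B^{15}$ candidates.
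Since $N\leq B^2$, only $O(B^{18})$ are excluded in total.
\end{proof}

We define a deterministic automaton which prescribes an action to each player and then reads the realized profile.
For some profiles it has no transition, and we say that it \emph{fails}.

One state, $\omega$, prescribes $D$ to everyone.
From $\omega$, full defection leads to $\omega$, full cooperation leads to the state $\iota$ defined below, and any other profile causes failure.

The other states divide play into \emph{blocks} of $B$ rounds.
Such a state consists of a budget $b\in\{0,\cdots,N\}$, a set $F\subseteq\mathcal{N}$ of flagged players, and the record of the current block.
Both $b$ and $F$ are fixed during a block.
The prescriptions are as follows.
\begin{enumerate}
\item At a position $i\leq B-3$, everyone plays $D$ if $i\in\Lambda_b$, and $C$ otherwise.
\item At position $B-2$, the players in $F$ play $C$ and the others play $D$.
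\item At position $B-1$, the players in $F$ play $D$ and the others play $C$.
\item At position $B$, a player plays $C$ if and only if she has so far cooperated fewer than $Q$ times in this block.
\end{enumerate}
The first three rules prescribe $C$ exactly $Q$ times to each player.

Call a round \emph{dark} if more than half of the players defect.
A position $i\leq B-3$ is \emph{corrupt} if it is dark and $i\notin\Lambda_b$, or if it is not dark and $i\in\Lambda_b$.
The automaton fails at the third corrupt position of a block.

At the end of a block in which player $k$ cooperated $n_k$ times, her \emph{shortfall} is $u_k:=\max(0,Q-n_k)$.
Put $b':=b-\sum_k u_k$, and let $F'$ be the set of players who cooperated at position $B-2$.
If $b'<0$, the automaton fails.
Otherwise, if $b'=N$ or $F'=\mathcal{N}$, it moves to
\begin{align}
 \iota &:= (N,\ \emptyset,\ \text{empty record}).
\end{align}
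We call this move a \emph{refill} when $F'=\mathcal{N}$.
In the remaining case a new block begins with $(b',F')$.

There is one exception to these rules.
If everyone cooperates at $\iota$, the automaton stays at $\iota$.
Such a round is \emph{idle} and belongs to no block.
Any other profile at $\iota$ counts as position $1$ of a block.

We keep only the states reachable from $\omega$.
A \emph{run} on a sequence of profiles is a path of the automaton, starting from any state, which reads the sequence without failing.

\begin{lemma}
\label{lem:sync}
Any two runs on the same sequence of $3B$ profiles end in the same state.
\end{lemma}

\begin{proof}
It suffices to show that the runs meet.
A block with budget $b$ has at most five dark positions outside $\Lambda_b$, namely two corrupt ones and the last three.
If it is complete, at least $17$ positions of $\Lambda_b$ are dark.
Idle rounds are not dark, and $B$ consecutive rounds meet at most two blocks.

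Suppose that one run is at $\omega$ after $B$ rounds.
Then these rounds are all full defection.
A run starting outside $\omega$ reads at most $48$ dark rounds among them.
Since $B>48$, the other run also starts and stays at $\omega$.

We may thus assume that neither run is at $\omega$ during the last $2B$ rounds.
Suppose that one of them has a complete block there, in rounds $t+1,\cdots,t+B$, with budget $b$.
At least $17$ rounds in $t+\Lambda_b$ are dark.
By Lemma \ref{lem:code}, a block of the other run with a different starting round or a different budget contains at most $3+5=8$ of these dark rounds.
Two such blocks contain at most $16$.
So the other run has the same block with the same budget.
The state after a block depends only on its budget and its record, and hence the runs meet.

If neither run has a complete block in the last $2B$ rounds, the $B$-th of these rounds is idle in both, and the runs meet at $\iota$.
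\end{proof}

We now set
\begin{align}
 n &:= \left\lceil\frac{N+B}{2Q}\right\rceil, & m &:= (n+4)B.
 \label{eq:m}
\end{align}
Then $m\leq N/2+(16+o(1))\sqrt{N}$.
A round is \emph{active} if there is a run on the preceding $m$ profiles.
Our strategy is the following: \emph{in an active round, play the action prescribed by the final state of such a run; in any other round, play $D$.}
It is well defined by Lemma \ref{lem:sync}.
It is deterministic, and it is anonymous because the automaton commutes with permutations of players.

Lemma \ref{lem:sync} has two consequences for an active round $t$ with state $q$.
\begin{enumerate}
\item[(i)] If the automaton can read $\bm{a}^{(t)}$ at $q$, then round $t+1$ is active and its state is the successor of $q$.
\item[(ii)] If it fails, the next $m-3B=(n+1)B$ rounds are inactive.
\end{enumerate}
For (i), extend the run by one step.
For (ii), there is no run on rounds $t-3B,\cdots,t$, since it would have to read $\bm{a}^{(t)}$ at $q$, and these rounds lie in each of the next $m-3B$ windows.

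\subsection{Unbeatability}
\begin{lemma}
\label{lem:PGunbeatable}
The strategy is unbeatable.
\end{lemma}

\begin{proof}
Let player $j$ follow it without errors, and fix $k\neq j$.
The \emph{loss} over a set of rounds is the number of cooperations of $j$ minus that of $k$.
By \eqref{eq:difference}, it suffices to bound the loss over $[1,T]$ uniformly in $T$.
Idle rounds, inactive rounds and rounds at $\omega$ give no positive loss.

Consider a complete block in which $j$ cooperates only when this is prescribed.
She then cooperates at most $Q$ times, and therefore exactly $Q-u_j$ times.
The loss in the block is thus at most $u_k-u_j$.
Moreover, $j\notin F$ implies $j\notin F'$.

Divide the active rounds of $[1,T]$ into maximal intervals.
Among the complete blocks of the first interval there is at most one refill, because $j$ stays unflagged afterwards.
Their shortfalls sum to at most $2N$.
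Allowing $B$ rounds at each end, the loss in the first interval is at most $2N+2B$.

Let $[t_0,t_1]$ be a later interval, and extend it to
\begin{align}
 I &:= [\,t_0-(n+1)B,\ t_1\,].
\end{align}
By (ii), the added rounds are inactive, so $j$ defects in all of them, and the extended intervals are disjoint from each other and from the first interval.
By (i), a single run covers rounds $t_0-m,\cdots,t_1-1$ and gives the states used in $[t_0,t_1]$.
If this run is at $\omega$ at the beginning of $I$, it stays there, because leaving $\omega$ needs the cooperation of $j$.
The loss over $I$ is then at most zero.

Otherwise, the added rounds contain no idle round, and so contain at least $n$ complete blocks of the run.
In each of them $u_j=Q$ and $j\notin F'$.
Player $j$ then remains unflagged, so none of the complete blocks of the run inside $I$ ends in a refill.
Summing over these blocks,
\begin{align}
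 \sum(u_j+u_k) &\leq N, & \sum u_j &\geq nQ.
\end{align}
The rounds of $I$ before the first of these blocks give no positive loss, and those after the last give a loss of at most $B$.
Hence the loss over $I$ is at most
\begin{align}
 \sum(u_k-u_j)+B &\leq N-2nQ+B\leq 0
\end{align}
by \eqref{eq:m}.
The total loss is therefore at most $2N+2B$.
\end{proof}

\subsection{Efficiency}
\begin{lemma}
\label{lem:PGefficient}
The strategy is efficient.
\end{lemma}

\begin{proof}
Let everyone follow it with error rate $\epsilon$.
By Kac's formula, it suffices to show that the mean return time to the set of windows with state $\iota$ is $1+O(\epsilon)$.

Call a block \emph{noisy} if it contains an error, and define its \emph{excess} as the number of its errors minus one.
Blocks cut short by a failure are included.
A player with $u_k>0$ was prescribed $C$ in $Q+1$ rounds, and so made at least $u_k+1$ errors.
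Thus a noisy block lowers the budget by at most its excess.
Three corrupt positions require at least $3N/2$ errors.
Therefore, starting from $\iota$, a failure before the return to $\iota$ requires a total excess of at least $N+1$.

\emph{Step 1: play with a reduced budget.}
Start at the beginning of a block with $b<N$, so that $F\neq\mathcal{N}$, and continue until the automaton reaches $\iota$ or fails.
A block without errors leaves $(b,F)$ unchanged.
A block is noisy with probability $\Theta(\epsilon)$.
Given that it is noisy, its excess is at least $i$ with probability $O(\epsilon^i)$.
Also, given that it is noisy, with probability at least a constant $\gamma>0$ its only error is the cooperation of an unflagged player at position $B-2$.
Such a block keeps the budget and adds one flag.

At most $N$ successive noisy blocks of this kind lead to $\iota$.
The mean number of noisy blocks is hence at most $N\gamma^{-N}$, and the mean duration is $O(\epsilon^{-1})$.
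By a union bound, a block with excess at least $i\geq 1$ occurs with probability $O(\epsilon^i)$.
Conditioning on the first block with positive excess and using induction on $i$, we obtain
\begin{align}
 \Pr(\text{total excess}\geq i) &= O(\epsilon^i).
 \label{eq:excess}
\end{align}

\emph{Step 2: recovery from any window.}
If the present round is inactive, at most $m$ error-free rounds lead to an active one, since full defection has a run at $\omega$.
From an active round with state other than $\omega$, Step 1 and Markov's inequality show that $\iota$ or a failure is reached within $O(\epsilon^{-1})$ rounds with probability at least $1/2$.
After a failure, error-free play gives at least $(n+1)B\geq 3B$ rounds of full defection by (ii).
The next active round then has state $\omega$, by Lemma \ref{lem:sync}.
From $\omega$, $N$ simultaneous errors lead to $\iota$.

So, from any window, $\iota$ is reached within $O(\epsilon^{-1})$ rounds with probability at least a positive constant times $\epsilon^N$.
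The mean time to reach $\iota$ is therefore $O(\epsilon^{-N-1})$.

\emph{Step 3: the return time.}
At $\iota$, a block starts with probability $O(\epsilon)$.
The probability that one starts and has excess at least $i$ is $O(\epsilon^{i+1})$.
If its excess is zero, it ends at $\iota$.
Hence the situation of Step 1 is entered with probability $O(\epsilon^2)$.
By \eqref{eq:excess}, a failure precedes the return with probability $O(\epsilon^{N+2})$.
The mean return time is at most
\begin{align}
 1+O(\epsilon)+O(\epsilon^2)\,O(\epsilon^{-1})+O(\epsilon^{N+2})\,O(\epsilon^{-N-1}),
\end{align}
which is $1+O(\epsilon)$.
\end{proof}

Lemmas \ref{lem:PGunbeatable} and \ref{lem:PGefficient}, together with \eqref{eq:m}, complete the proof of Theorem \ref{thm:memory}.

\section{Concluding remarks}
\label{sec:conclusion}
We have characterized the finite totally symmetric games in which finite-memory strategies can be both unbeatable and efficient under rare errors.
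All unexploitable games are among them, and such strategies are evolutionarily robust for any group size.
In the public goods game, the least memory length is asymptotically half the number of players.

We close with three remarks on the scope of these results.
The first concerns seats.
The construction in Theorem \ref{thm:existence} uses a cyclic order of players, and Corollary \ref{cor:unexploitable} becomes false if anonymity is required.
Take $N=3$ and $A=\{C,D\}$, give payoff $1$ to everyone at full cooperation and to a lone defector, and give payoff $0$ in all other cases.
This game is unexploitable.
Suppose that it has a deterministic anonymous friendly rival, and let player $3$ err at the window of full cooperation.
Until the next error, players $1$ and $2$ act alike, so player $3$ never earns less than they do.
Play cannot return to that window during this time, since player $3$ could otherwise repeat the gain.
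An event with probability of order $\epsilon$ thus delays the return by a time of order $\epsilon^{-1}$, which contradicts efficiency.
The existence condition for anonymous friendly rivals remains open.

The second remark concerns memory length.
The upper bound in Theorem \ref{thm:memory} is asymptotic, and our proof needs a very large $N$.
It does not conflict with the exhaustive computation for $N=3$ in Ref.~\cite{MurBae2018}.
We also do not know whether the bound $6N^4$ for general games can be replaced by a linear one.

The third remark concerns the order of limits.
As in the earlier studies of friendly rivals, the error rate tends to zero while $N$ is fixed.
How small it must be, as a function of $N$, for nearly efficient play is a question for further study.

\end{document}
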